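# The Price of a Demon: LAMB with Budgeted Updates Does Not Subsume Obstruction ATL

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logic for ATL Model Building (LAMB) describes modifications of multi-agent systems. Its authors conjectured that, once modifications carry costs, it subsumes Obstruction ATL, where a Demon temporarily disables transitions. We formalise costs by a modality "after some updates of total price at most $b$", with positive integer prices. In this logic the conjecture fails, for any number of agents and at least three actions.

The main result is a linear lower bound. Suppose that prices depend on the type of an update. Then a formula of depth $d\le N^{1/6}$ that expresses "the Demon can force $p$" on models with at most $N$ states needs budget $\Omega(N/d^2)$, however long the formula is. For each fixed $d\ge4$, this is optimal up to a constant factor. If prices may also depend on action profiles, formulas of any fixed length $\ell$ still need budget $N^{\Omega(1/\ell)}$.

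## 1 Introduction

A designer who is dissatisfied with a multi-agent system can intervene in two ways. She can edit the system, or she can supervise its execution and block a few transitions at every step. Galimullin, Gladyshev, Mittelmann and Motamed [11] introduced LAMB for the first kind of intervention. It extends Alternating-time Temporal Logic (ATL) [2] with nominals and with updates that change a valuation, redirect an arrow, or add a state. Obstruction Logic [8] and Obstruction ATL (OATL) [9] describe the second kind, and call the supervisor the *Demon*.

In [11, Section 7] it is proposed to attach costs to the types of updates, so as to generalise bounded modification synthesis. The resulting logic is conjectured to subsume OATL. This is plausible, since one move of the Demon can be imitated by a few redirections. Moreover, the logic can nest such redirections inside strategic operators and use fresh states as working memory.

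We show that the conjecture fails, and determine by how much. Since [11] does not define the extension, we first give a generous definition, in which bounded synthesis becomes a modality that can be nested freely. We then prove that, at bounded depth, expressing the simplest reachability goal of the Demon needs a budget *linear in the number of states* (Theorem 3.1). Up to a constant factor, nothing beats relabelling the entire model (Proposition 3.2).

The proof rests on a sparse triangular system of parity equations. Its unique solution is zero, yet a false claim about one variable survives any fixed number of rounds in which linearly many variables are inspected. We build this system in Section 4 from expanders and depth-robust graphs. The Technical Appendix treats prices that distinguish action profiles.

## 2 Reasoning About Updates on a Budget

### 2.1 Models

Fix a finite set $Agt$ of agents containing agent 1, and a finite set $Act$ of actions with $|Act|\ge3$. All constants may depend on these two sets. A *profile* is an element of $Act^{Agt}$.

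**Definition 2.1 ([11]).** A *named concurrent game model* (CGM) $M=\langle S,\tau,L\rangle$ has a finite set of states $S$, a transition function $\tau:S\times Act^{Agt}\to S$, and a valuation $L$ of propositional variables and nominals. A nominal names at most one state, and each state has a name.

LAMB has three primitive updates.

- The substitution $q_\alpha:=\chi$ gives $q$, at the state named $\alpha$, the truth value that $\chi$ has at the current state.
- The redirection $\alpha\xrightarrow{A}\beta$ sends the $A$-arrow of the state named $\alpha$ to the state named $\beta$.
- If $\alpha$ names nothing, $\mathsf{new}(\alpha)$ adds a state named $\alpha$, with self-loops and no true variables.

An update whose naming requirements are not met does nothing. All primitive updates are called *constant*, except substitutions with $\chi\notin\{\top,\bot\}$. We write $M^\sigma$ for the result of a sequence $\sigma$ of constant updates, and $\tau^\sigma$ for its transition function.

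### 2.2 LAMB with Costs

The *types* of updates are adding a state, redirecting an arrow, and, for each variable $q$, substituting for $q$. A *price list* $c$ assigns a positive integer or $\infty$ to each type.

**Definition 2.2.** The language CLAMB is given by

$$\varphi::=q\mid\alpha\mid @_\alpha\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf U\,\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf R\,\varphi\mid[\pi]\varphi\mid\langle c,b\rangle\varphi,$$

where $C\subseteq Agt$, $\pi$ is a primitive update, $c$ is a price list, and $b$ is a positive integer.

All constructs but the last are interpreted as in [11]. Thus the strategic operators are those of ATL, $[\pi]\varphi$ evaluates $\varphi$ after $\pi$, and $@_\alpha\varphi$ says that $\alpha$ names a state satisfying $\varphi$. For the *budget operator*, $M_s\models\langle c,b\rangle\varphi$ iff $M^\sigma_s\models\varphi$ for some sequence $\sigma$ of constant updates whose total $c$-price is at most $b$. We write $[c,b]$ for $\neg\langle c,b\rangle\neg$.

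The sequence $\sigma$ may use any nominals, so it can modify any state. Restricting it to constant updates loses nothing, because at a given pointed model every substitution acts like a constant one.

The *budget* of a formula is the largest $b$ in it, or 1 if there is none. Its *depth* is the nesting depth of its strategic and budget operators. Explicit updates are not counted: the depth of $[q_\alpha:=\chi]\varphi$ is the larger of the depths of $\chi$ and $\varphi$.

### 2.3 Obstruction

Let $k=|Act|^{|Agt|-1}$, so that $k=1$ for a single agent. In each round the Demon disables at most $k$ profiles at the current state. The agents play one of the remaining profiles, and then all profiles are restored.

Let $\mathsf{Dem}$ be the obstruction formula saying that the Demon can force a visit to $p$, whatever the agents do. Its truth set $\mathrm{Win}(M)$ is the least set that contains $L(p)$ and every state from which at most $k$ profiles lead outside the set.

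**Definition 2.3.** A formula *defines $\mathsf{Dem}$ up to size $N$* if its truth set is $\mathrm{Win}(M)$ in every CGM $M$ with at most $N$ states in which all variables other than $p$ are false everywhere.

**Example 2.4.** Let $c_\to$ give price 1 to redirections and $\infty$ to everything else. The formula

$$\mathsf{step}(q)=\langle c_\to,k\rangle\langle\!\langle\emptyset\rangle\!\rangle\mathsf Xq$$

holds exactly when at most $k$ profiles lead to states without $q$. Indeed, in that case some profile leads to a $q$-state, and the offending profiles can be redirected there. Conversely, $k$ redirections affect at most $k$ profiles.

**Remark 1.** Obstruction models carry weights on transitions. We set all weights to 1, so our separation does not depend on information hidden from CLAMB. It also applies if redirections are priced by weight.

In our hard models only the action of agent 1 matters, so the Demon in effect blocks one such action. On these models, letting her remove one edge to a successor, as in [8], gives the same winning states.

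## 3 Expressivity

**Theorem 3.1.** There is $\kappa>0$ such that, for all sufficiently large $N$ and all $1\le d\le N^{1/6}$, every CLAMB formula of depth at most $d$ that defines $\mathsf{Dem}$ up to size $N$ has budget at least $\kappa N/d^2$.

Before proving the theorem, we check that its dependence on $N$ is optimal.

**Proposition 3.2.** For all $N$ and $d\ge4$, some formula of depth $d$ and budget $\max(k,\lceil N/(d-3)\rceil)$ defines $\mathsf{Dem}$ up to size $N$.

*Proof.* Let $c_q$ give price 1 to substitutions for $q$ and $\infty$ to everything else. Put $d-3$ copies of $[c_q,\lceil N/(d-3)\rceil]$ in front of

$$\Big(\langle\!\langle\emptyset\rangle\!\rangle\mathsf G\big((p\vee\mathsf{step}(q))\to q\big)\Big)\to q.$$

These boxes range over all valuations of $q$. If the antecedent holds at $s$, induction on the definition of $\mathrm{Win}(M)$ shows that every winning state reachable from $s$ satisfies $q$. So the formula holds at winning states. At all other states it is refuted by making $q$ true exactly on $\mathrm{Win}(M)$. ∎

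The two bounds immediately give the following.

**Corollary 3.3.** No CLAMB formula is equivalent to $\mathsf{Dem}$ on all finite CGMs. Formulas of bounded depth and budget at most $f(N)$ can define $\mathsf{Dem}$ up to size $N$, for all large $N$, if and only if $f(N)=\Omega(N)$.

### 3.1 From Equations to Games

In a directed acyclic graph (DAG), let $\Gamma(v)$ be the set of children of $v$, and let $\mathrm{sc}(v)=\{v\}\cup\Gamma(v)$. Regard the vertices as variables over $\mathbb F_2$. The *equation of $v$* says that the variables in $\mathrm{sc}(v)$ sum to zero. By induction from the sinks, the only common solution of these equations is zero.

The following proposition is proved in Section 4.

**Proposition 3.4.** There are constants $\eta>0$ and $D$ such that, for all large $n$ and every $\ell\ge1$, there is a DAG $G$ with $O(\ell n^2)$ vertices, out-degree at most $D$, and paths of length $O(\ell n)$, with the following property. There are a vertex $r$ and, for each $0\le t\le\ell$, a family of partial assignments $z:P\to\mathbb F_2$, called *$t$-safe*, such that:

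1. The assignment $r\mapsto1$ is 0-safe.
2. A $t$-safe assignment on $P$ satisfies the equation of every $v$ with $\mathrm{sc}(v)\subseteq P$.
3. If $t<\ell$, $P\subseteq P'$ and $|P'|\le\eta n^2$, then every $t$-safe assignment on $P$ extends to a $(t+1)$-safe assignment on $P'$.

We turn $G$ into a CGM $M$ controlled by agent 1. Fix distinct actions $a_0,a_1,a_2$. There are two absorbing states, $\mathsf{win}$ and $\mathsf{lose}$, and $p$ holds only at $\mathsf{win}$. A vertex $v$ with children $u_1,\dots,u_m$, where $m\ge0$, contributes a *gadget*. For all bits $x_0,\dots,x_m$, writing $\bar x=x_0\dots x_m$, the gadget has the following states.

- A *choice state* $(v;x_0\dots x_j)$ for $0\le j<m$. Actions $a_0$ and $a_1$ append the bits 0 and 1 respectively. All other actions lead to $\mathsf{win}$.
- A *check state* $(v;\bar x)$. All actions lead to $\mathsf{lose}$ if $x_0+\dots+x_m=1$, and to $[v;\bar x;1]$ otherwise.
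- A *challenge state* $[v;\bar x;i]$ for $1\le i\le m$. Action $a_0$ leads to $(u_i;x_i)$, action $a_1$ to $[v;\bar x;i+1]$, and action $a_2$ to $\mathsf{lose}$. All other actions lead to $\mathsf{win}$.

Here $[v;\bar x;m+1]$ stands for $\mathsf{win}$.

A choice state is winning iff at least one of its two extensions is winning. A challenge state is winning iff its $a_0$- and $a_1$-successors both are. Hence $(v;x_0)$ is winning iff there are bits $x_1,\dots,x_m$ with sum $x_0$ such that every $(u_i;x_i)$ is winning. By induction from the sinks,

$$(v;x)\in\mathrm{Win}(M)\iff x=0.\tag{1}$$

The model has $O(\ell n^2)$ states. A path in it contains at most $h=O(\ell n)$ gadget states.

Given a formula $\psi$, we give each state of $M$ a single name that does not occur in $\psi$. These states and names are *old*. States added by updates are *new*, and we identify them with their names.

### 3.2 Shifting States and Updates

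A set $P$ of vertices *covers* a state in the gadget of $v$ if $\mathrm{sc}(v)\subseteq P$. It always covers $\mathsf{win}$, $\mathsf{lose}$ and the new states. It covers a sequence $\sigma$ of constant updates if it covers every old state named in $\sigma$.

Let $z:P\to\mathbb F_2$ be $t$-safe. We define three *shifts*.

- For a covered gadget state $y$, obtain $y^z$ by adding $z(v)$ to $x_0$, and $z(u_i)$ to each further bit $x_i$ of $y$. For states outside the gadgets, $y^z=y$.
- For a covered state $y$ and a profile $A$, let $A^{y,z}=A$, with one exception. If $y$ is a choice state $(v;x_0\dots x_j)$ and $z(u_{j+1})=1$, interchange $a_0$ and $a_1$ in the component of agent 1.
- For a covered sequence $\sigma$, obtain $\sigma^z$ by replacing the name of each old state $y$ with that of $y^z$. In a redirection from an old state $y$, also replace the profile $A$ with $A^{y,z}$.

Shifting is an involution, and it preserves prices. The models $M^\sigma$ and $M^{\sigma^z}$ have the same states. A covered state $y$ satisfies the same variables in $M^\sigma$ as $y^z$ does in $M^{\sigma^z}$. Moreover, if $P$ covers both $y$ and $\tau^\sigma(y,A)$, then

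$$\tau^{\sigma^z}(y^z,A^{y,z})=\tau^\sigma(y,A)^z.\tag{2}$$

To see this, note that an update in $\sigma$ redirects the arrow $(y,A)$ exactly when the corresponding update in $\sigma^z$ redirects $(y^z,A^{y,z})$, and the two targets are shifts of each other. For arrows that were never redirected, (2) follows from the definition of $M$. At check states this uses Proposition 3.4(2), by which shifting preserves the sum of the bits.

**Lemma 3.5.** Let $\varphi$ contain no old names, and let it have depth at most $j$ and budget at most $b$. Put $g=(D+1)\max(2b,h)$. Let $z:P\to\mathbb F_2$ be $t$-safe, where $t+j\le\ell$ and $|P|+jg\le\eta n^2$. If $P$ covers $\sigma$ and a state $y$ of $M^\sigma$, then

$$M^\sigma_y\models\varphi\iff M^{\sigma^z}_{y^z}\models\varphi.$$

*Proof.* We use induction on $\varphi$. Variables and Boolean connectives are immediate. A nominal of $\varphi$ names the same new state in both models, or names nothing in both. This settles $\alpha$ and $@_\alpha$.

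*Case $[\pi]\varphi_1$.* If $\pi$ is a substitution, its condition has the same value on both sides, by induction. So in every case $\pi$ acts on both sides as the same constant update $\pi'$. As $\pi'$ has no old names, $(\sigma\pi')^z=\sigma^z\pi'$. Apply the induction hypothesis to $\varphi_1$ and $\sigma\pi'$.

*Case $\langle c,b'\rangle\varphi_1$.* Let $\rho$ be a witness on the left. It consists of at most $b$ updates, so it names at most $2b$ old states. Adding at most $g$ vertices to $P$ therefore covers $\rho$. By Proposition 3.4(3), $z$ has a $(t+1)$-safe extension $z'$ to the enlarged set. Since $(\sigma\rho)^{z'}=\sigma^z\rho^{z'}$, the induction hypothesis shows that $\rho^{z'}$ is a witness on the right. The converse is symmetric.

*Strategic operators.* Let $C$ be the coalition. In each model, colour every state by the truth values of the arguments of the operator. Whether a play achieves the goal depends only on its sequence of colours. By induction, each covered state has the same colour as its shift.

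For a covered state $u$ and a profile $A$, an *excursion* of $(u,A)$ is a path $y_1\dots y_m$ in $M^\sigma$ that starts at $y_1=\tau^\sigma(u,A)$ and whose only covered state is $y_m$. Excursions in $M^{\sigma^z}$ are defined in the same way. Uncovered states are gadget states that still have their original arrows. So agent 1 alone controls them, and no path passes through more than $h$ of them consecutively.

Given an excursion of $(u,A)$, add at most $g$ vertices to $P$ to cover it, and take a $(t+1)$-safe extension $z'$ of $z$. By (2), the path $y_1^{z'}\dots y_m^{z'}$ is an excursion of $(u^z,A^{u,z})$ in $M^{\sigma^z}$, still relative to $P$. It ends in $y_m^z$, and by induction it has the same colours as the given excursion. By symmetry, excursions can also be matched in the other direction.

For $\mathsf X$, $\mathsf U$ and $\mathsf R$ goals, memoryless and history-dependent strategies have the same winning states [2]. We may therefore evaluate the operator by the following game on covered states. Coalition $C$ chooses its actions, and the other agents complete the profile. Then agent 1, on whichever side it plays, chooses an excursion, and the game continues from its last state.

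Only the colours and the last state of an excursion matter in this game. Once excursions are identified with these data, the maps $u\mapsto u^z$ and $A\mapsto A^{u,z}$ form an isomorphism between the two games, as the second map only permutes the actions of agent 1. Hence $C$ wins from $y$ iff it wins from $y^z$. ∎

*Proof of Theorem 3.1.* Let $\psi$ have depth at most $d$ and budget $b$, and let it define $\mathsf{Dem}$ up to size $N$. Take $\ell=d+1$, and choose $n=\Theta(\sqrt{N/d})$ so that $M$ has at most $N$ states.

Extend $r\mapsto1$ to a 1-safe assignment $z$ on $\mathrm{sc}(r)$. Then $(r;0)^z=(r;1)$. By (1), $\psi$ distinguishes these two states. So the size hypothesis of Lemma 3.5, with $\sigma$ empty, must fail:

$$(D+1)\big(1+d\max(2b,h)\big)>\eta n^2.$$

Since $d^2\le N^{1/3}$ and $n=\Omega(N^{5/12})$, we have $dh=O(d^2n)=o(n^2)$. Hence $b=\Omega(n^2/d)=\Omega(N/d^2)$. ∎

## 4 Parity Systems of Linear Size

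This section proves Proposition 3.4. For a set $U$ of vertices, let $\partial U$ consist of the vertices that lie in $\mathrm{sc}(u)$ for an odd number of $u\in U$. These are the variables in the sum of the equations of $U$.

Our intermediate DAGs have designated vertices without parents, called *inputs*. A set $U$ is *$P$-closed* if every vertex of $\partial U$ is an input or lies in $P$. A $P$-closed set $U$ has the following property:

> (†) Every non-input vertex outside $P$ with exactly one parent in $U$ belongs to $U$.

We want a DAG in which, for each small $P$, most inputs belong only to large $P$-closed sets. A chain of expanders can force $U$ to double at each layer, but needs logarithmically many layers. Depth-robust graphs will let us avoid this logarithmic overhead.

### 4.1 Two Ingredients

Fix $\gamma=1/1000$. The first lemma is a version of the standard closure argument for expanders (cf. [1]).

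**Lemma 4.1.** Let $K\ge1$, let $D$ be a multiple of 8 that is sufficiently large in terms of $K$, and put $\eta=8\gamma/D$. If $|Y|=w$ and $|X|\le Kw$, then $X$ can be joined to $Y$, with out-degree at most $D$, so that the following holds.

For each $Q\subseteq Y$ with $|Q|\le\gamma w$ there is $Q^*\subseteq X$ with $|Q^*|\le\eta w$ such that, for every $T\subseteq X$ with $|T|\le\eta w$, at least $2|T\setminus Q^*|$ vertices of $Y\setminus Q$ have exactly one parent in $T$.

*Proof.* Let each vertex of $X$ pick $D$ children independently and uniformly, with repetition. If a set of $j\le2\eta w$ vertices has fewer than $7Dj/8$ children, then at least $Dj/8$ of its picks repeat an earlier pick. The probability that this happens for some set of size $j$ is at most

$$\Big(\frac{eKw}{j}\Big)^j\Big(\frac{8eDj}{w}\Big)^{Dj/8}\le\big(16e^2KD\,2^{-D/8}\big)^j\le4^{-j},$$

where we used $8eDj/w\le128e\gamma<1/2$. These bounds sum to less than 1. So we can fix a graph in which $|\Gamma(R)|\ge7D|R|/8$ whenever $|R|\le2\eta w$.

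Call $R\subseteq X$ *absorbed* if $|R|\le2\eta w$ and $|\Gamma(R)\setminus Q|\le3D|R|/4$. An absorbed set satisfies $D|R|/8\le|Q|$, and hence $|R|\le\eta w$. Let $Q^*$ be a maximal absorbed set.

Suppose that $R=T\setminus Q^*$ is non-empty. Then $Q^*\cup R$ has size at most $2\eta w$ and is not absorbed. So more than $3D|R|/4$ children of $R$ lie outside $Q\cup\Gamma(Q^*)$. At most $D|R|$ edges leave $R$, so at least $D|R|/2\ge2|R|$ of these children have exactly one parent in $R$. They have no parent in $Q^*$. ∎

Call a path *long* if it has at least $\sqrt n$ edges. We use the following published result.

**Theorem (Schnitger [14]; see also [4, Section 1]).** There is $\delta>0$ such that, for all large $n$, some DAG on $n$ vertices, with in- and out-degrees bounded independently of $n$, retains a long path after the deletion of any set of at most $\delta n$ vertices.

The result is usually stated with bounded in-degree and path length $\Omega(n^{1-\epsilon})$. Isolating the few vertices of large out-degree, and padding with isolated vertices, gives the form above with a smaller $\delta$.

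**Lemma 4.2.** For every $\theta\in(0,1)$ there is $\Delta$ such that, for all large $n$, there is a DAG $H$ with in- and out-degrees at most $\Delta$, consisting of $n$ parentless *ports* and $n$ *inner* vertices, with the following property. For every set $Z$ of at most $\delta n/2$ inner vertices, all but at most $\theta n/2$ ports start a long path that avoids $Z$.

*Proof.* Put Schnitger's graph on the inner vertices, and let $\zeta=\min(\theta,\delta)/2$. Join the ports to the inner vertices so that any $\zeta n$ ports have an edge into any $\zeta n$ inner vertices (cf. [10]). A union of $m$ random perfect matchings fails to do this with probability at most $4^n(1-\zeta)^{\zeta nm}$, so a constant $m$ suffices.

More than $\delta n/2$ inner vertices start a long path avoiding $Z$. Otherwise, deleting them together with $Z$ would destroy all long paths in Schnitger's graph. Fewer than $\zeta n$ ports have no edge to one of these vertices. ∎

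### 4.2 Amplification

**Lemma 4.3.** For every $\theta\in(0,\gamma]$ there are $K\ge1$ and $\varepsilon\in(0,\theta]$ such that the following holds for all large $n$ and all $n\le w\le n^2$. There is a DAG with out-degree at most $K$ and paths of length $O(n)$, whose vertices form at most $Kn$ *rows* of $w$ vertices each. Its inputs form $n$ of these rows.

For every $P$ with $|P|\le\varepsilon nw$, there is a set $E$ of at most $\theta nw$ inputs such that every $P$-closed set $U$ satisfies:

- (a) If $U$ contains an input outside $E$, then some row contains at least $\varepsilon w$ vertices of $U\setminus P$.
- (b) If $|U|\le\varepsilon nw$, then $U\setminus E$ meets at most $\theta n$ input rows.

*Proof.* Take $H$ and $\Delta$ from Lemma 4.2. Use Lemma 4.1 with $\Delta$ in the role of $K$, and with $D$ so large that $\eta\le\theta/(3\Delta)$. Put $\varepsilon=\min(\eta\delta/6,\eta/(2\Delta))$.

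*The graph.* Each vertex $i$ of $H$ becomes a row $Y_i$, and the rows of the ports are the inputs. Each edge $(i,j)$ becomes a row $X_{ij}$ of copies of the vertices of $Y_i$. The only parent of a copy is its original. For each inner vertex $j$, join $X_j=\bigcup_iX_{ij}$ to $Y_j$ by Lemma 4.1. The stated bounds on rows, degrees and paths hold.

*The set $E$.* Call an inner vertex $j$ *bad* if $X_j\cup Y_j$ contains more than $\eta w/2$ vertices of $P$. At most $2\varepsilon n/\eta\le\delta n/3$ vertices are bad.

Define $Q_i\subseteq Y_i$ by induction from the sinks of $H$. A vertex of $Y_i$ belongs to $Q_i$ if, for some edge $(i,j)$ with $j$ not bad, its copy in $X_{ij}$ lies in

$$P\cup\big(Q_j\cup(P\cap Y_j)\big)^*.$$

Inductively, $|Q_i|\le\Delta(\eta w/2+\eta w)\le\theta w/2$. The starred sets are defined, because their arguments have size at most $\theta w/2+\eta w/2\le\gamma w$.

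Let $E$ contain $Q_i$ for every port $i$. Add to it the whole row of every port that starts no long path avoiding the bad vertices. By Lemma 4.2, $|E|\le\theta nw$.

*Doubling.* Let $U$ be $P$-closed, and put $f(i)=|(U\cap Y_i)\setminus Q_i|$. Call an inner vertex $j$ *crowded* if $|U\cap X_j|>\eta w$. We claim that $f(j)\ge2f(i)$ whenever $(i,j)$ is an edge and $j$ is neither bad nor crowded.

Indeed, the copies in $X_{ij}$ of the vertices counted by $f(i)$ lie outside $P$, so they belong to $U$ by (†). They also lie outside the starred set. Apply Lemma 4.1 to $T=U\cap X_j$. It gives $2f(i)$ vertices of $Y_j\setminus(Q_j\cup P)$ with exactly one parent in $U$. These belong to $U$ by (†), which proves the claim.

For large $n$ we have $2^{\sqrt n}>w$. Consequently, if $i$ is a port with $f(i)>0$, then every long path from $i$ meets a bad or a crowded vertex.

*Proof of (a).* The given input lies in the row of a port $i$ that has $f(i)>0$ and starts a long path avoiding the bad vertices. Some $j$ on this path is therefore crowded and not bad. Then $X_j$ contains more than $\eta w/2$ vertices of $U\setminus P$, and it consists of at most $\Delta$ rows.

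*Proof of (b).* At most $\varepsilon n/\eta\le\delta n/6$ vertices are crowded, so at most $\delta n/2$ are bad or crowded. By Lemma 4.2, at most $\theta n/2$ ports have $f(i)>0$. ∎

Part (a) makes $U$ dense in one row, while part (b) prevents a small $U$ from meeting many input rows. We play them against each other by turning columns into rows.

**Lemma 4.4.** There are $K\ge1$ and $\varepsilon>0$ such that, for all large $n$, there is a DAG with $n^2$ inputs, at most $Kn^2$ vertices, out-degree at most $K$, and paths of length $O(n)$, with the following property. For every $P$ with $|P|\le\varepsilon n^2$, at most $\gamma n^2/2$ inputs belong to some $P$-closed set of size at most $\varepsilon n^2$.

*Proof.* Let $B_1$ be given by Lemma 4.3 for $\theta_1=\gamma/2$ and $w=n$, with constants $K_1,\varepsilon_1$. It has $m$ rows, where $n\le m\le K_1n$, and we view it as an $m\times n$ array.

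Let $B_2$ be given by the same lemma for $\theta_2=\varepsilon_1/(2K_1)$ and $w=m$, with constants $K_2,\varepsilon_2$. Identify the $n$ input rows of $B_2$ with the $n$ columns of $B_1$. The inputs of the combined DAG are those of $B_1$. Put $\varepsilon=\min(\varepsilon_1/2,\varepsilon_2)$ and $K=2K_1K_2$.

Given $P$, apply Lemma 4.3 to $B_2$ and $P$. This gives $E_2\subseteq B_1$ with $|E_2|\le\theta_2nm\le\varepsilon_1n^2/2$. Hence $P_1=(P\cap B_1)\cup E_2$ has size at most $\varepsilon_1n^2$. Apply the lemma to $B_1$ and $P_1$, obtaining a set $E_1$ of at most $\gamma n^2/2$ inputs.

Let $U$ be $P$-closed with $|U|\le\varepsilon n^2$. Then $U$ is $P$-closed in $B_2$, and $U\cap B_1$ is $P_1$-closed in $B_1$. Suppose that $U$ contains an input of $B_1$ outside $E_1$. By (a), some row of $B_1$ contains at least $\varepsilon_1n$ vertices of $U\setminus E_2$. These lie in distinct input rows of $B_2$. Since $\varepsilon_1>\theta_2$, this contradicts (b). ∎

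### 4.3 Safe Assignments

*Proof of Proposition 3.4.* Take disjoint copies $G_0,\dots,G_\ell$ of the DAG from Lemma 4.4, with its constants $K$ and $\varepsilon$. For each $j<\ell$, join all vertices of $G_j$ to the inputs of $G_{j+1}$ by Lemma 4.1, with $w=n^2$ and $\eta\le\min(\varepsilon,\gamma/2)$. Finally, add a binary tree, directed away from its root $r$, whose leaves are the inputs of $G_0$. The resulting DAG $G$ has the required size, out-degree and path length.

Call $U$ *$t$-light* if $|U\cap G_j|\le\eta n^2$ for all $j\le t$. Call $z:P\to\mathbb F_2$ *$t$-safe* if

$$\sum_{v\in\partial U}z(v)=0\quad\text{for every $t$-light $U$ with }\partial U\subseteq P.$$

For item 1, suppose that $\partial U=\{r\}$. Then $U$ contains $r$, and hence the whole tree, including the $n^2$ inputs of $G_0$. So $U$ is not 0-light. For item 2, singletons are $t$-light, and $\partial\{v\}=\mathrm{sc}(v)$.

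For item 3, let $\mathcal U$ be the family of $(t+1)$-light sets $U$ with $\partial U\subseteq P'$. We first show that its union is $t$-light.

Fix $j\le t$. For every $U\in\mathcal U$, the set $U\cap G_{j+1}$ is $P'$-closed in $G_{j+1}$ and has size at most $\varepsilon n^2$. By Lemma 4.4, these sets together contain at most $\gamma n^2/2$ inputs of $G_{j+1}$. Let $Q$ consist of those inputs and of the inputs of $G_{j+1}$ that lie in $P'$. Then $|Q|\le\gamma n^2$.

Suppose that some $U\in\mathcal U$ had $U\cap G_j\not\subseteq Q^*$. By Lemma 4.1, some input of $G_{j+1}$ outside $Q$ would have exactly one parent in $U$. That input is not in $\partial U$, so it would belong to $U$, contradicting the definition of $Q$. Therefore $\bigcup\mathcal U$ meets $G_j$ only within $Q^*$, which has size at most $\eta n^2$. So the union is $t$-light.

Now identify sets with vectors over $\mathbb F_2$, and let $W\subseteq\mathbb F_2^{P'}$ be the span of $\{\partial U:U\in\mathcal U\}$. Since $\partial$ is linear, every element of $W$ is $\partial U'$ for some $U'\subseteq\bigcup\mathcal U$, and this $U'$ is $t$-light. Thus $z$, viewed as a linear functional on $\mathbb F_2^P$, vanishes on $W\cap\mathbb F_2^P$. It therefore extends to a functional on $\mathbb F_2^{P'}$ that vanishes on $W$. This extension is $(t+1)$-safe. ∎

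## 5 Related Work

*Strategic reasoning and model change.* The updates, the bounded synthesis problem and the conjecture come from [11]. Catta, Galimullin and Mittelmann [7] compare Obstruction Logic with logics of permanent edge deletion and addition. They show that their edge-adding logic does not subsume it, using two models that differ only in their weights. Our separation uses unit weights and allows all three LAMB updates. We know of no earlier lower bound on the update budget needed to express obstruction.

*Parity constructions.* Hiding parities in pairs of interchangeable vertices goes back to Immerman [13] and to Cai, Fürer and Immerman [6]. Immerman proved that alternating reachability needs first-order quantifier rank $2^{\Omega(\sqrt{\log N})}$ on unordered graphs. Berkholz and Nordström [3] work with parity systems over DAGs. Grohe, Lichter and Neuen [12] use layered expanders to obtain systems that have short refutations in terms of pebbles, but resist $b$ pebbles for $\Omega(N/b^2)$ rounds. That bound is informative for $b=O(\sqrt N)$. Budget operators call for a different regime, in which $\Omega(N)$ variables are inspected at once in every round. Proposition 3.4 supplies it.

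*Depth robustness.* Schnitger [14] used his graphs to build linear-size *grates*, in which many pairs of vertices stay connected after linearly many deletions. Lemma 4.4 is inspired by this and can be seen as a parity analogue. The additional difficulty is that paths can cancel modulo 2, which the expanders prevent.

## 6 Discussion & Conclusion

With costs formalised as in Definition 2.2, LAMB does not subsume Obstruction ATL. One move of the Demon has constant price. Her reachability goal, on the other hand, needs budget $\Theta(N)$ at every fixed depth $d\ge4$.

Two gaps remain. For growing depth $d\le N^{1/6}$, our bounds on the budget are $\Omega(N/d^2)$ and $O(N/d)$. For prices that distinguish action profiles, the appendix refutes the conjecture with a polynomial lower bound, which we do not claim to be tight.

## Technical Appendix

### A Note on Profile-Dependent Prices

Suppose that a price list may give redirections a separate price for each profile. Shifts then need not preserve prices, so Lemma 3.5 does not apply. The conjecture nevertheless fails. Here the *length* of a formula is its number of symbols, with each budget operator counted as one symbol.

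**Theorem A.1.** There is $\kappa>0$ such that the following holds for every $\ell$ and all $N$ that are sufficiently large in terms of $\ell$. Every formula with profile-dependent prices and length at most $\ell$ that defines $\mathsf{Dem}$ up to size $N$ has budget at least $N^{\kappa/\ell}$.

The *average sensitivity* of a Boolean function is the expected number of coordinates whose flip changes its value at a uniformly random input. We use Boppana's theorem [5]: a function computed by an unbounded fan-in circuit of size $s$ and depth $t$ has average sensitivity at most $(O(\log s))^{t}$.

*Proof.* Let $h$ be the largest integer with $|Act|\,3^h\le N$. Take a complete ternary tree of height $h$, and let $x\in\{0,1\}^{3^h}$ say which leaves satisfy $p$. Give each internal node $|Act|-3$ further leaf children, all satisfying $p$. The action of agent 1 selects the child, and leaves are absorbing. Call this model $T_x$, with one fixed name for each state.

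The root is winning iff the recursive majority of $x$ is 1. Each bit is pivotal with probability $2^{-h}$. So this function has average sensitivity $(3/2)^h$, which is at least $N^{1/3}$ for large $N$.

Let $\psi$ be the given formula and $b$ its budget. We may assume that $b\le N$. Every subformula is evaluated after a sequence $\sigma$ of at most $\ell b$ constant updates. Substitutions for variables that $\psi$ never tests can be dropped, and fresh nominals can be renamed. It therefore suffices to use the variables tested in $\psi$, the nominals of $\psi$ and $T_x$, and $\ell b$ spare nominals. This leaves $N^{O(\ell b)}$ sequences. For each of them, the states, arrows and names of $T_x^\sigma$ do not depend on $x$.

We build a circuit with a gate for the truth value of each subformula at each state of each $T_x^\sigma$. Atoms give constants or input bits. A budget operator gives one disjunction over sequences. An explicit substitution gives a case distinction on its condition. The other explicit updates, the Boolean connectives, $@$ and $\mathsf X$ give subcircuits of constant size.

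It remains to treat $\mathsf U$ and $\mathsf R$. They denote, respectively, the least and the greatest fixed point of a map

$$F(Z)=I\cup(J\cap\mathit{Pre}_C(Z)).$$

Here $I$ and $J$ are Boolean combinations of the truth sets of the arguments, and $\mathit{Pre}_C(Z)$ is the set of states from which $C$ can force the next state into $Z$.

Let $V$ be the set of states that are new or have a redirected arrow, so that $|V|\le\ell b$. For $Y\subseteq V$, let $Z_Y$ be the least, respectively greatest, fixed point of $Z\mapsto Y\cup(F(Z)\setminus V)$. In the two cases,

$$\mu F=\bigcap\{Z_Y:F(Z_Y)\subseteq Z_Y\},\qquad \nu F=\bigcup\{Z_Y:Z_Y\subseteq F(Z_Y)\}.\tag{3}$$

For the first identity, every listed set contains $\mu F$. For $Y=\mu F\cap V$ we have $Z_Y\subseteq\mu F$, and hence $F(Z_Y)\cap V\subseteq Y$. Since $F(Z_Y)$ and $Z_Y$ agree outside $V$, this $Z_Y$ is listed. The second identity is dual.

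Call a state *terminal* if it lies in $V\cup I$, lies outside $J$, or is a leaf. Membership of a terminal state in $Z_Y$ is determined directly by $Y$, $I$, $J$ and the kind of fixed point. Every other state still has its tree arrows. If $1\in C$, such a state lies in $Z_Y$ iff some downward path from it meets its first terminal state inside $Z_Y$. If $1\notin C$, replace "some" by "every".

A downward path is determined by its endpoints. So $Z_Y$ is computed from $I$ and $J$ in constant depth and size $N^{O(1)}$. By (3), the fixed point of $F$ is then computed in constant depth and size $2^{\ell b}N^{O(1)}$.

The whole circuit has depth $O(\ell)$ and size $N^{O(\ell b)}$, and it computes recursive majority. Boppana's theorem gives

$$N^{1/3}\le\big(O(\ell b\log N)\big)^{O(\ell)}.$$

For $N$ large in terms of $\ell$, this yields $b\ge N^{\kappa/\ell}$. ∎
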